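# A SHORT PROOF OF THE FREQUENCY DEPENDENT CONTRACTION RATES FOR THE BAYESIAN INVERSE SOURCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kow and Wang obtained frequency dependent posterior contraction rates for the recovery of a three-dimensional acoustic source from far-field data in white noise. They use sieve and Gaussian priors in the singular basis of the forward map. We give one short, self-contained proof of their three consistency theorems. It uses a lower bound for the singular values, obtained from step functions, and a Cauchy–Schwarz inequality in place of the construction of tests. The proof also improves the rates. In their two nonparametric settings, where the $j$-th coefficient of the true source is $O(e^{-3\sqrt j\log j})$, the posterior contracts at the rate $N^{-1/2+o(1)}$ for noise level $N^{-1/2}$, uniformly in the maximal wave number $\mathbf k\ge1$.

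*2020 Mathematics Subject Classification.* 35R30, 62G20, 35P15.

*Key words and phrases.* Inverse source problem, singular values, posterior contraction, change of measure.

## 1. Introduction

Let $B_R$ be the ball of radius $R$ about the origin of $\mathbb R^3$. A source $f\in L^2(B_1)$ generates, at wave number $\kappa>0$, an outgoing solution of $-(\Delta+\kappa^2)u=f$. Its normalized far-field pattern is $\hat f(\kappa\hat x)$, $\hat x\in\mathcal S^2$, where $\hat f(\xi)=\int e^{-\mathbf ix\cdot\xi}f(x)\,\mathrm dx$. Measuring at all wave numbers below $\mathbf k$ gives the forward map

$$G_{\mathbf k}:L^2(B_1)\to L^2((0,\mathbf k)\times\mathcal S^2,\mathrm d\kappa\,\mathrm d\hat x),\qquad G_{\mathbf k}f(\kappa,\hat x)=\hat f(\kappa\hat x).$$

In polar coordinates,

$$\|G_{\mathbf k}f\|^2=\int_{B_{\mathbf k}}|\xi|^{-2}|\hat f(\xi)|^2\,\mathrm d\xi.\tag{1.1}$$

The recovery of $f$ is severely ill-posed, but its stability improves as $\mathbf k$ grows [BLT10, CIL16]. For a description of this effect through singular values in related problems, see [KSZ24].

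The statistical problem is to infer $f$ from

$$Y=G_{\mathbf k}f+N^{-1/2}W,\tag{1.2}$$

where $W$ is Gaussian white noise. Given a prior $\Pi$, one asks how fast the posterior $\Pi_N(\cdot|Y)$ concentrates around the source $f_0$ that produced the data. The main results of Kow and Wang [KW25, Theorems 3.1–3.3] give rates with explicit dependence on $\mathbf k$ for two sieve priors and a Gaussian prior.

Their proof, the only one known to us, bounds the singular values by means of spherical harmonics and Bessel asymptotics. It then tracks $\mathbf k$ through the testing method of [GGvdV00, Ray13]. The hypotheses of that method are checked separately for each prior, using Borell's inequality and, in the Gaussian case, concentration functions, metric entropy and the Kuelbs–Li theorem.

We prove all three theorems without these tools, in three steps.

1. Step functions and Lagrange interpolation give $\sigma_j\ge\exp(-12j^{1/3}\log 2j)$ for the singular values of $G_{\mathbf k}$. The exponent in [KW25] is of order $j^{1/2}\log j$. The gain lets us choose the resolution level crudely.
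2. If $f$ is drawn from the prior and then generates $Y$, the residual $Y-G_{\mathbf k}f$ is pure noise. Cauchy–Schwarz transfers the resulting bound to a posterior draw under the true data.
3. The prior mass is estimated in the norm of $L^2(B_1)$. This estimate involves neither $\mathbf k$ nor the singular values, and one computation serves all three priors.

Several of the ideas have earlier sources. Passing from the Bayesian law of the data to the true law goes back to Barron [Bar88], and Kleijn [Kle21] develops it as *remote contiguity*. Lemma 5.1 is a quantitative instance of that principle; compare also [GvdV07, Lemma 1]. Proposition 5.2 is a nonasymptotic form of [Ray13, Theorem 2.1] for the singular basis, and its last step is the splitting into low and high modes used there and in [KS18]. The max-min principle is used for stable regions in [KSZ24, KW25]. The link between truncated Fourier transforms and Remez-type polynomial inequalities appears in [BJK21], and our interpolation bound is the classical one for Vandermonde matrices [Gau62]. For Gaussian priors alone, one could also work with the explicit posterior, as in [KvdVvZ11, ASZ14].

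Section 2 states the singular value bounds and Section 3 the consistency theorems. They are proved in Sections 4–6. Appendix A, which those proofs do not use, gives a short proof of the remaining singular value theorem of [KW25].

**Notations.** We write $w(j)=j^{1/2}\log j$, and $\|\cdot\|$ is the $L^2$ norm. All constants, including those implied by $\lesssim$, $\gtrsim$ and $\simeq$, are independent of $\mathbf k$, $N$, $j$ and the parameter $\lambda$ introduced below.

## 2. Singular values of the forward map

The operator $G_{\mathbf k}$ is compact because its kernel is square integrable. It is injective because $\hat f$ is analytic. Let $\sigma_1\ge\sigma_2\ge\dots>0$ be its singular values and $\{\varphi_j\}$ a corresponding orthonormal singular basis of $L^2(B_1)$. The kernel of $G_{\mathbf k}^*G_{\mathbf k}$ is real, so the singular values are the same for real and for complex sources.

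**Theorem 2.1.** *For every $\mathbf k\ge1$ we have $\sigma_1\le18$ and*

$$\sigma_j^{-1}\le\exp\big(12j^{1/3}\log 2j\big)\quad\text{for all }j\ge1,\tag{2.1}$$

$$\sigma_j^{-1}\le12j^{1/3}\quad\text{for }j\le(\mathbf k/12)^3.\tag{2.2}$$

**Corollary 2.2.** *For each $C>0$ there is $C'>0$ such that $\sigma_j^{-1}\le C'\mathbf k$ whenever $\mathbf k\ge1$ and $j\le C\mathbf k^{5/2}$.*

Together, (2.1) and Corollary 2.2 contain the lower bounds of [KW25, Theorem 2.3].

## 3. Consistency of the posterior distribution

The scalar field $\mathbb K$ may be $\mathbb R$ or $\mathbb C$. A standard Gaussian on $\mathbb C$ means one on $\mathbb R^2$. Put $f_j=\langle f,\varphi_j\rangle$, and let $P_m$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_m$. In these coordinates (1.2) becomes

$$Y_j=\sigma_jf_j+N^{-1/2}W_j,\qquad j\ge1,$$

with independent standard Gaussians $W_j$ in $\mathbb K$. Let $\mathbb P_f$ be the law of $Y$. The quantity to be bounded is

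$$\mathcal P_\vartheta(\xi):=\mathbb P_{f_0}\Big(\Pi_N\big(f:\|f-f_0\|\ge\xi\,\big|\,Y\big)\ge\vartheta\Big),\qquad\vartheta>0.$$

Following [KW25], we measure smoothness by

$$\|f\|_{H^s_{\exp}}^2=\sum_jj^{2s}e^{6w(j)}|f_j|^2.$$

Each prior below is the law of

$$f=\sum_{j\le J}\tau_j\zeta_j\varphi_j.\tag{3.1}$$

Here $\tau_j>0$, the $\zeta_j$ are independent with a common density $q$ on $\mathbb K$, and $J$ is independent of them. Constants may depend on the parameters in the assumptions, which are fixed independently of $\mathbf k$. Since the basis varies with $\mathbf k$, we make explicit a bound $K$ for the relevant norm of $f_0$. The constants in [KW25] depend on this norm as well.

### 3.1. Sieve priors

**Assumption 1.** We have $q(x)\ge De^{-D'|x|^\beta}$ for some $D,D'>0$ and $\beta\ge1$. For some $b>0$ and all $j\in\mathbb N$,

$$\Pi(J=j)>0,\qquad\Pi(J>j)\lesssim e^{-bj}.$$

The true source satisfies $f_0=P_{j_0}f_0$ for a fixed $j_0$, and $\|f_0\|\le K$.

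**Theorem 3.1** ([KW25, Theorem 3.1]). *Under Assumption 1 there are $M,L,N_0>0$ such that, for all $\mathbf k\ge1$, $N\ge N_0$ and $\vartheta>0$,*

$$\mathcal P_\vartheta(M\xi_N)\le4\vartheta^{-1}(\log(\mathbf kN))^{-1}.$$

*Here, with $m=\lceil L\log(\mathbf kN)\rceil$,*

$$\xi_N=\mathbf k^{4/3}\Big(\frac{\log(\mathbf kN)}N\Big)^{1/2}\cdot\begin{cases}1&\text{if }m<(\mathbf k-\frac32)^2,\\ e^{3w(m)}&\text{otherwise.}\end{cases}$$

**Assumption 2.** The density $q$ is standard Gaussian. For some $\delta>0$ we have $\tau_j\simeq w(j)^{-(3+\delta)/2}$ for $j\ge2$. Since this expression is undefined at $j=1$, we take $\tau_1\simeq1$. For some $b,b'>0$ and all $j\in\mathbb N$,

$$\Pi(J=j)\gtrsim e^{-bw(j)^3},\qquad\Pi(J>j)\lesssim e^{-b'w(j)^3}.$$

The true source satisfies $\|f_0\|_{H^s_{\exp}}\le K$ for some $s>\frac23+\frac\delta4$.

**Theorem 3.2** ([KW25, Theorem 3.2]). *Let Assumption 2 hold, let $\alpha>0$, and put $\varepsilon_N=((\log(\mathbf kN))^3/N)^{1/2}$. Let $k_N$ be any positive integer with*

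$$k_N^{-s}e^{-3w(k_N)}\simeq\mathbf k^{-4/3}\varepsilon_N.\tag{3.2}$$

*There are $M,N_0>1$ such that, for all $\mathbf k\ge1$, $N\ge N_0$ and $\vartheta>0$,*

$$\mathcal P_\vartheta(M\hat\xi_N)\le4\vartheta^{-1}(\log(\mathbf kN))^{-3},\qquad\hat\xi_N=\begin{cases}\mathbf k^{3\alpha}\varepsilon_N&\text{if }w(k_N)<\alpha\log\mathbf k,\\ \mathbf k^{8/3}k_N^{-\delta/4}&\text{otherwise.}\end{cases}$$

### 3.2. Gaussian priors

**Assumption 3.** We have $J=\infty$, and $q$ is standard Gaussian. For some $\rho>\frac32$,

$$\text{either}\quad\tau_j^2\simeq j^{-\rho}e^{-3w(j)}\quad\text{or}\quad\tau_j\simeq j^{-\rho}e^{-3w(j)}.$$

The true source satisfies $\|f_0\|_{H^\gamma_{\exp}}\le K$ for some $\gamma\ge\rho$.

The first alternative is the prior stated in [KW25, Assumption 2], and the second is the one used in the proof there. We treat both.

**Theorem 3.3** ([KW25, Theorem 3.3]). *Let Assumption 3 hold, fix any $s>0$, and put $\varepsilon_N=((\log N)^3/N)^{1/2}$. Let $k_N$ be any positive integer with*

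$$k_N^{-s}e^{-3w(k_N)}\simeq\varepsilon_N.\tag{3.3}$$

*There are $M,N_0>1$ such that, for all $\mathbf k\ge1$, $N\ge N_0$ and $\vartheta>0$,*

$$\mathcal P_\vartheta(M\tilde\xi_N)\le4\vartheta^{-1}(\log N)^{-3},\qquad\tilde\xi_N=\mathbf k^{4/3}\cdot\begin{cases}\varepsilon_N&\text{if }k_N<(\mathbf k-\frac32)^2,\\ k_N^{-s}&\text{otherwise.}\end{cases}$$

In all three theorems $N_0$ is independent of $\mathbf k$. The further conditions on $\mathbf k$ imposed in [KW25], such as (3.10) there, are not needed.

### 3.3. A common strengthening

The three theorems will follow from one estimate.

**Theorem 3.4.** *Under any one of Assumptions 1–3 there are $M,L,\lambda_0>0$ such that, for all $\mathbf k\ge1$, $N\ge1$ and $\lambda\ge\max\{\log N,\lambda_0\}$,*

$$\mathbb E_{f_0}\Pi_N\Big(f:\|f-f_0\|\ge\frac M{\sigma_m}\Big(\frac{\lambda^a}N\Big)^{1/2}\,\Big|\,Y\Big)\le4e^{-\lambda^a}.\tag{3.4}$$

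*Here $(a,m)=(1,\lceil L\lambda\rceil)$ under Assumption 1, and $(a,m)=(3,\lceil\lambda^2\rceil)$ under Assumption 2 or 3.*

Taking $\lambda=\log N$ and inserting (2.1) or (2.2) gives the following.

**Corollary 3.5.** *Under Assumption 2 or 3 there are $C,N_0>0$ such that, for all $\mathbf k\ge1$, $N\ge N_0$ and $\vartheta>0$, we have $\mathcal P_\vartheta(\xi)\le4\vartheta^{-1}e^{-(\log N)^3}$ with*

$$\xi=N^{-1/2}\exp\big(C(\log N)^{2/3}\log\log N\big).$$

*If $\mathbf k\ge24(\log N)^{2/3}$, one may take $\xi=CN^{-1/2}(\log N)^{13/6}$.*

Thus the second branches in Theorems 3.2 and 3.3, which are logarithmic in $N$ for fixed $\mathbf k$, are not sharp for sources this smooth.

## 4. Proofs of the results in Section 2

*Proof of Theorem 2.1.* Split (1.1) at $|\xi|=1$. Using $|\hat f|^2\le\frac{4\pi}3\|f\|^2$ inside and Plancherel's formula outside, we get $\sigma_1^2\le\frac{16\pi^2}3+(2\pi)^3<18^2$.

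For the lower bounds, divide $[-\frac12,\frac12]$ into $\nu$ equal intervals, and let $V_\nu$ be the space of step functions on this partition. If $g\in V_\nu$ has successive values $g_0,\dots,g_{\nu-1}$, put $\psi(z)=\sum_lg_lz^l$. Then

$$\nu\|g\|^2=\sum_l|g_l|^2=\frac1{2\pi}\int_{-\pi}^\pi|\psi(e^{\mathbf it})|^2\,\mathrm dt,\qquad|\hat g(\nu t)|=\Big|\frac{2\sin(t/2)}{\nu t}\Big|\,|\psi(e^{-\mathbf it})|.\tag{4.1}$$

Since $|2\sin(t/2)|\ge\frac2\pi|t|$ for $|t|\le\pi$,

$$\int_{-R}^R|\hat g|^2\ge\frac4{\pi^2\nu}\int_{-R/\nu}^{R/\nu}|\psi(e^{\mathbf it})|^2\,\mathrm dt\qquad(0<R\le\pi\nu).\tag{4.2}$$

We claim that, for all $g\in V_\nu$,

$$\int_{-R}^R|\hat g|^2\ge\mu\|g\|^2\quad\text{when}\quad(R,\mu)=(\pi\nu,1)\ \text{ or }\ (R,\mu)=\big(\tfrac12,(2\nu)^{-4\nu}\big).\tag{4.3}$$

The first case is immediate from (4.1) and (4.2). For the second, consider the points $z_l=e^{\mathbf i(t+l/\nu^2)}$, $0\le l<\nu$. Their mutual distances are at least $1/(2\nu^2)$. Each Lagrange polynomial $\prod_{h\ne l}(z-z_h)/(z_l-z_h)$ is therefore bounded by $(2\nu)^{2\nu-2}$ on the unit circle. Hence

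$$\nu\|g\|^2\le\max_{|z|=1}|\psi(z)|^2\le\nu(2\nu)^{4\nu-4}\sum_l|\psi(z_l)|^2.$$

Averaging over $t\in[-\frac1{2\nu},-\frac1{2\nu}+\frac1{\nu^2}]$ gives

$$\|g\|^2\le\nu^2(2\nu)^{4\nu-4}\int_{-1/(2\nu)}^{1/(2\nu)}|\psi(e^{\mathbf it})|^2\,\mathrm dt.$$

By (4.2), $\int_{-1/2}^{1/2}|\hat g|^2\ge\frac{64\nu}{\pi^2}(2\nu)^{-4\nu}\|g\|^2$, which proves (4.3).

Choose an orthonormal basis of $V_\nu$ that diagonalizes the form $\int_{-R}^R|\hat g|^2$. Its $\nu^3$ triple tensor products are orthonormal and supported in $[-\frac12,\frac12]^3\subset B_1$. They diagonalize the form $\int_{[-R,R]^3}|\hat f|^2$ on their span, with eigenvalues at least $\mu^3$. If $\sqrt3R\le\mathbf k$, then (1.1) and the max-min principle give

$$\sigma_{\nu^3}^2\ge\frac{\mu^3}{3R^2}.$$

The two cases of (4.3) yield $\sigma_{\nu^3}\ge1/(6\nu)$ for $\mathbf k\ge6\nu$, and $\sigma_{\nu^3}\ge(2\nu)^{-6\nu}$ for $\mathbf k\ge1$. Now take $\nu=\lceil j^{1/3}\rceil\le\min\{2j^{1/3},j\}$ and use $\sigma_j\ge\sigma_{\nu^3}$. □

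*Proof of Corollary 2.2.* If $j\le(\mathbf k/12)^3$, use (2.2). Otherwise $(\mathbf k/12)^3<j\le C\mathbf k^{5/2}$. This bounds $\mathbf k$, and hence $j$, in terms of $C$, so (2.1) suffices. □

## 5. A general contraction inequality

Let $\Pi$ be any Borel prior on $L^2(B_1)$, and let $p_f=\mathrm d\mathbb P_f/\mathrm d\mathbb P_{f_0}$. By the Gaussian likelihood formula, under $\mathbb P_{f_0}$ the variable $\log p_f$ is normal with variance $v=N\|G_{\mathbf k}(f-f_0)\|^2$ and mean $-v/2$. Therefore

$$\mathbb E_{f_0}\,p_f^{-1}=\exp\big(N\|G_{\mathbf k}(f-f_0)\|^2\big).\tag{5.1}$$

With $\bar p=\int p_f\,\mathrm d\Pi(f)$, Bayes' formula reads $\Pi_N(\mathrm df|y)=p_f(y)\Pi(\mathrm df)/\bar p(y)$. We compare two laws for the pair $(f,Y)$:

$$\mathbb Q(\mathrm df,\mathrm dy)=\Pi(\mathrm df)\,\mathbb P_f(\mathrm dy),\qquad\mathbb Q_0(\mathrm df,\mathrm dy)=\mathbb P_{f_0}(\mathrm dy)\,\Pi_N(\mathrm df|y).$$

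Probabilities under $\mathbb Q$ are easy to compute, and those under $\mathbb Q_0$ are the ones we need.

**Lemma 5.1.** *Let $B=\{f:N\|G_{\mathbf k}(f-f_0)\|^2\le1\}$ have positive prior mass. Then every measurable set $E$ of pairs $(f,y)$ satisfies*

$$\mathbb Q_0(E)^2\le\frac{e\,\mathbb Q(E)}{\Pi(B)}.$$

*Proof.* Bayes' formula says that $\mathrm d\mathbb Q=\bar p\,\mathrm d\mathbb Q_0$. By Cauchy–Schwarz, $\mathbb Q_0(E)^2\le\mathbb Q(E)\,\mathbb E_{f_0}\bar p^{-1}$. By Jensen's inequality,

$$\bar p^{-1}\le\Big(\int_Bp_f\,\mathrm d\Pi\Big)^{-1}\le\Pi(B)^{-2}\int_Bp_f^{-1}\,\mathrm d\Pi.$$

Taking expectations and using (5.1) gives $\mathbb E_{f_0}\bar p^{-1}\le e/\Pi(B)$. □

We shall twice use the fact that a standard Gaussian $Z$ in $\mathbb K$ satisfies

$$\mathbb Ee^{|Z|^2/4}\le2.\tag{5.2}$$

**Proposition 5.2.** *Let $m\in\mathbb N$, $r>0$ and $0<\varepsilon\le(\sigma_1\sqrt N)^{-1}$. Suppose that*

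$$\Pi(\|f-f_0\|\le\varepsilon)\ge e^{-r},\tag{5.3a}$$

$$\Pi(\|(I-P_m)(f-f_0)\|>\varepsilon)\le e^{-3r}.\tag{5.3b}$$

*Then*

$$\mathbb E_{f_0}\Pi_N\Big(f:\|f-f_0\|\ge\frac5{\sigma_m}\Big(\frac{m+3r}N\Big)^{1/2}\,\Big|\,Y\Big)\le4e^{-r}.$$

*Proof.* Put

$$\mathcal R(f,Y)=\Big(\sum_{j\le m}|Y_j-\sigma_jf_j|^2\Big)^{1/2},\qquad t=2\Big(\frac{m+3r}N\Big)^{1/2}.$$

For every $f$, Markov's inequality and (5.2) give

$$\mathbb P_f(\mathcal R(f,Y)>t)=\mathbb P\Big(\sum_{j\le m}|W_j|^2>4(m+3r)\Big)\le2^me^{-m-3r}\le e^{-3r}.\tag{5.4}$$

Let $E$ be the event that $\mathcal R(f,Y)>t$ or $\|(I-P_m)(f-f_0)\|>\varepsilon$. By (5.4) and (5.3b), $\mathbb Q(E)\le2e^{-3r}$. The ball in (5.3a) lies in $B$, so Lemma 5.1 gives $\mathbb Q_0(E)\le\sqrt{2e}\,e^{-r}\le3e^{-r}$. Also, (5.4) at $f_0$ gives $\mathbb Q_0(\mathcal R(f_0,Y)>t)\le e^{-r}$.

Outside these two events, $\sigma_m\|P_m(f-f_0)\|\le\mathcal R(f,Y)+\mathcal R(f_0,Y)\le2t$, and so

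$$\|f-f_0\|\le\frac{2t}{\sigma_m}+\varepsilon\le\frac{4\sqrt{m+3r}+1}{\sigma_m\sqrt N}<\frac5{\sigma_m}\Big(\frac{m+3r}N\Big)^{1/2}.\qquad\square$$

## 6. Proofs of the theorems in Section 3

*Proof of Theorem 3.4.* All estimates in this proof are for $\lambda$ larger than a constant $\lambda_0$. We apply Proposition 5.2 with $\varepsilon=e^{-\lambda}$ and $r=A\lambda^a$, where $A\ge1$ is a constant chosen below. This $\varepsilon$ is admissible because $\sigma_1\sqrt N\varepsilon\le18e^{-\lambda/2}\le1$. Since $m+3r\lesssim\lambda^a$, it suffices to verify (5.3).

**Step 1: truncating the true source.** Under Assumption 1, let $d=j_0$. Otherwise let $d$ be the least positive integer with $w(d)\ge\lambda$. In that case $w(d)\le\lambda+1$, because $0<w'\le1$ on $[1,\infty)$, and $w(m)\ge2\lambda\log\lambda$. In all cases $d\le m$ and

$$\|(I-P_m)f_0\|\le\|(I-P_d)f_0\|\le Ke^{-3\lambda}\le\varepsilon/3.\tag{6.1}$$

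**Step 2: the first $d$ coefficients.** We have

$$\sum_{j\le d}\tau_j^2\lesssim1,\qquad|f_{0,j}|\lesssim\tau_j\quad(j\le d).$$

Under Assumption 1 this holds because $d$ is fixed. Under Assumptions 2 and 3, the series $\sum_j\tau_j^2$ converges, and $|f_{0,j}|$ is at most $Ke^{-3w(j)}$ and $Kj^{-\rho}e^{-3w(j)}$ respectively. Consider the event

$$F=\big\{|\zeta_j-f_{0,j}/\tau_j|\le e^{-2\lambda}\text{ for all }j\le d\big\}.$$

The density $q$ has a positive lower bound on each bounded set, and a ball of radius $e^{-2\lambda}$ in $\mathbb K$ has measure at least $e^{-4\lambda}$. Hence

$$\Pi(F)\ge(ce^{-4\lambda})^d\ge e^{-5\lambda d},\qquad\|P_d(f-f_0)\|\le Ce^{-2\lambda}\le\varepsilon/3\ \text{ on }F\cap\{J\ge d\}.\tag{6.2}$$

**Step 3: the remaining coefficients.** For the sieve priors, (6.1) and (6.2) give

$$\Pi(\|f-f_0\|\le\varepsilon)\ge\Pi(J=d)\,e^{-5\lambda d},\qquad\Pi(\|(I-P_m)(f-f_0)\|>\varepsilon)\le\Pi(J>m).$$

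Under Assumption 1, the two right-hand sides are $\gtrsim e^{-5j_0\lambda}$ and $\lesssim e^{-bL\lambda}$. So (5.3) holds with $A=6j_0$ and $L=4A/b$.

Under Assumption 2, they are $\gtrsim e^{-b(\lambda+1)^3-5\lambda(\lambda^2+1)}$ and $\lesssim e^{-b'(2\lambda\log\lambda)^3}$. So (5.3) holds with $A=b+6$.

Under Assumption 3, take $A=6$. In both alternatives $\tau_j^2\lesssim j^{-\rho}e^{-3w(j)}$, so $T:=\sum_{j>d}\tau_j^2\lesssim e^{-3\lambda}$. By convexity of the exponential and (5.2),

$$\mathbb E\exp\Big(\frac{\|(I-P_d)f\|^2}{4T}\Big)\le\sum_{j>d}\frac{\tau_j^2}T\,\mathbb Ee^{|\zeta_j|^2/4}\le2.$$

Consequently

$$\Pi(\|(I-P_d)f\|>\varepsilon/3)\le2e^{-\varepsilon^2/(36T)}\le2\exp(-ce^\lambda)\le e^{-3r}.$$

With (6.1) and $d\le m$, this proves (5.3b). The event $\{\|(I-P_d)f\|\le\varepsilon/3\}$ has probability at least $\frac12$ and is independent of $F$. Thus (6.1) and (6.2) give $\Pi(\|f-f_0\|\le\varepsilon)\ge\frac12e^{-5\lambda(\lambda^2+1)}\ge e^{-r}$, which is (5.3a). □

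By Markov's inequality, (3.4) gives $\mathcal P_\vartheta(\xi)\le4\vartheta^{-1}\lambda^{-a}$ whenever $\xi\ge M\sigma_m^{-1}(\lambda^a/N)^{1/2}$. We take $N_0=e^{\lambda_0}$. It remains to compare this radius with the three stated rates.

*Proof of Theorem 3.1.* Take $\lambda=\log(\mathbf kN)$. By (2.1), $\sigma_m^{-1}\lesssim e^{3w(m)}$. If $m<(\mathbf k-\frac32)^2\le\mathbf k^2$, Corollary 2.2 gives $\sigma_m^{-1}\lesssim\mathbf k$. In both cases $\sigma_m^{-1}(\lambda/N)^{1/2}\lesssim\xi_N$. □

*Proof of Theorems 3.2 and 3.3.* Take $\lambda=\log(\mathbf kN)$ for Theorem 3.2 and $\lambda=\log N$ for Theorem 3.3. The radius is then $M\sigma_m^{-1}\varepsilon_N$ with $m=\lceil\lambda^2\rceil$. Each of (3.2) and (3.3) gives $k_N^{-s}e^{-3w(k_N)}\lesssim\lambda^{3/2}e^{-\lambda/2}$. Taking logarithms and using $\log k_N\le w(k_N)$, we obtain

$$\lambda\lesssim1+w(k_N).\tag{6.3}$$

By (2.1), $\log\sigma_m^{-1}\le C\lambda^{2/3}\log\lambda\le C'(1+w(k_N))^{3/4}$. Therefore

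$$\sigma_m^{-1}\varepsilon_N\lesssim e^{3w(k_N)}\varepsilon_N.\tag{6.4}$$

In Theorem 3.2, the right side of (6.4) is at most $\mathbf k^{3\alpha}\varepsilon_N$ when $w(k_N)<\alpha\log\mathbf k$. By (3.2), it is always $\simeq\mathbf k^{4/3}k_N^{-s}\le\mathbf k^{8/3}k_N^{-\delta/4}$. This proves both branches.

In Theorem 3.3, the right side of (6.4) is $\simeq k_N^{-s}$ by (3.3), which proves the second branch. If $k_N<(\mathbf k-\frac32)^2\le\mathbf k^2$, then (6.3) gives $m\lesssim(1+\mathbf k\log\mathbf k)^2\lesssim\mathbf k^{5/2}$. Corollary 2.2 now gives $\sigma_m^{-1}\varepsilon_N\lesssim\mathbf k\varepsilon_N$, which proves the first branch. □

## Appendix A. Singular values on a negative Sobolev space

Here the dimension is any $n\ge2$, and constants depend only on $n$. Let $X$ be the space of distributions supported in $\overline B_1$ for which

$$\|f\|_X^2=\int(1+|\xi|^2)^{(1-n)/2}|\hat f|^2\,\mathrm d\xi<\infty.$$

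Define $G_{\mathbf k}$ as before, so that $\|G_{\mathbf k}f\|^2=\int_{B_{\mathbf k}}|\xi|^{1-n}|\hat f|^2\,\mathrm d\xi$.

**Proposition A.1.** *For $\mathbf k\ge1$, the map $G_{\mathbf k}$ is compact and injective on $X$. Its singular values $s_j$ satisfy*

$$s_j\lesssim\exp\big(-j^{1/n}/(2\mathbf k)\big)\quad\text{for all }j,\qquad s_j\gtrsim1\quad\text{for }j\le(\mathbf k/(2\pi n))^n.$$

This contains [KW25, Theorem 2.1], since $x\ge\sqrt x-1$ for $x=j^{1/n}/\mathbf k$.

*Proof.* Injectivity follows from analyticity. Multiplying a smooth function $\phi$ by a fixed cutoff shows that $|\langle f,\phi\rangle|\lesssim\|f\|_X\|\phi\|_{C^n(B_2)}$. In particular $|\hat f|\lesssim\|f\|_X$ on $B_1$, and splitting the integral at $|\xi|=1$ gives $\|G_{\mathbf k}\|\lesssim1$.

Let $\ell\ge15\mathbf k$ be an integer, and suppose that $f$ annihilates the polynomials of degree less than $\ell+n$. This imposes at most $(\ell+n)^n$ continuous linear conditions. For $|\xi|\le\mathbf k$ we then have $\hat f(\xi)=\langle f,\phi\rangle$, where $\phi$ is the corresponding Taylor remainder of $e^{-\mathbf ix\cdot\xi}$, and

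$$\|\phi\|_{C^n(B_2)}\lesssim\mathbf k^n\sup_{h\ge\ell}\frac{(2\mathbf k)^h}{h!}\le\mathbf k^ne^{-\ell}.$$

Thus $\|G_{\mathbf k}f\|\lesssim\mathbf k^{n+1/2}e^{-\ell}\|f\|_X\lesssim e^{-\ell/2}\|f\|_X$. This proves compactness, and the min-max principle gives $s_j\lesssim e^{-\ell/2}$ for $j>(\ell+n)^n$. Take $\ell=\lceil j^{1/n}\rceil-n-1$ if this is at least $15\mathbf k$. Otherwise $j^{1/n}\lesssim\mathbf k$, and $s_j\lesssim1$ suffices.

For the lower bound, let $\nu=\lceil j^{1/n}\rceil$, so that $\pi n\nu\le\mathbf k$. Take the $n$-fold tensor power of the first case of (4.3), and shrink the supports by the factor $\sqrt n$. This gives a $\nu^n$-dimensional subspace of $L^2(B_1)$ on which $\int_{\mathbb R^n}|\hat f|^2\le(2\pi)^n\int_{B_{\mathbf k}}|\hat f|^2$. On this subspace,

$$\|f\|_X^2\le\|G_{\mathbf k}f\|^2+\mathbf k^{1-n}\int_{\mathbb R^n}|\hat f|^2\le(1+(2\pi)^n)\|G_{\mathbf k}f\|^2.$$

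The max-min principle completes the proof. □
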